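# From Clean Fit to Robust Fit: Curriculum Adversarial Training from a Transport Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the perturbation radius slowly often lets adversarial training succeed where training at the target radius fails. Existing theory does not show that such a curriculum ends at a robust network. We prove that it turns a good clean fit into a robust fit in two nonconvex settings, without overparameterization or a Polyak–Łojasiewicz condition. Two-layer networks of any width with a monotone activation reach every radius below the linear margin. Bias-free ReLU networks of any depth, on low-dimensional data with arbitrary labels, can increase their robust radius from $O(\log d)$ to the optimal order $\sqrt d$. Both results follow from one transport inequality, which for smooth networks also bounds the expected adversarial loss of the last SGD iterate. Finally, we show that gradualness is necessary. For tanh networks of fixed width on a two-cluster distribution, the number of stages needed to become robust within $T$ steps is $\Theta(\sqrt d/\log T)$.

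## 1 Introduction

Neural networks that fit natural data can be fooled by small perturbations (Szegedy et al. 2014). The standard remedy is adversarial training, which minimizes the worst loss in a ball around each example (Madry et al. 2018). When the ball is large, this optimization can fail completely. Ding et al. (2020) report chance accuracy on CIFAR-10 at radius $24/255$, and successful training when the radius grows gradually to the same value. Methods that strengthen the attack over time are known as curriculum adversarial training (Cai, Liu, and Song 2018; Wang et al. 2019; Zhang et al. 2020a).

Shi and Liu (2024) ask why these methods work. They regard the adversarial examples as a drifting distribution, and bound the final adversarial loss using the intermediate training losses and a weighted Wasserstein length of the drift. Two questions remain. Why should the training losses stay small while the problem becomes harder? And how gradual does a curriculum have to be?

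In this paper, we answer the first question by measuring the drift in parameter space. We show that a small increase of the radius can be offset by a proportionally small change of the first layer. The loss can therefore be sensitive to the radius only where its gradient is large. This does not rule out plateaus or bad local minima, but it keeps a slow curriculum away from them. For example, take any two-layer ReLU network with first layer $W_0$, and an $\ell_2$ radius $\delta$ equal to half the linear margin of the data. After a curriculum of duration $T$,

$$\text{adversarial loss at radius }\delta\ \le\ 4\times\text{initial clean loss}+\frac{2\|W_0\|_F^2}{T}.$$

The same principle applies to deep ReLU networks on data that need not be linearly separable, and to online SGD. For the second question, we prove matching upper and lower bounds on the number of stages in a standard model. In that model, conventional adversarial training needs $\exp(\Omega(\sqrt d))$ steps even after clean pretraining, whereas a gradual curriculum needs polynomially many.

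## 2 Related Work

**Adversarial Training.** Convergence has been studied for linear classifiers (Charles et al. 2019; Zou, Frei, and Gu 2021; Feng and Paudice 2026), for wide networks near initialization (Gao et al. 2019; Zhang et al. 2020b; Li and Telgarsky 2023), and for particular feature-learning models (Allen-Zhu and Li 2021; Li and Li 2025). The closest result to our two-layer bound is due to Mianjy and Arora (2023), who treat leaky ReLU networks of any width on separable data. We use the same comparison direction, which goes back to Brutzkus et al. (2018). Our deep result adopts the subspace setting of Melamed, Yehudai, and Vardi (2023), who show that clean training leaves two-layer networks vulnerable there. Shaeiri, Nobahari, and Rohban (2020) and Liu et al. (2020) document the failure of training at large radii and overcome it experimentally by warm-up.

**Curricula and Time-Varying Optimization.** Guarantees for homotopy methods assume local strong convexity (Hazan, Levy, and Shalev-Shwartz 2016) or a local Polyak–Łojasiewicz (PL) inequality (Gargiani et al. 2020). Our transport condition is instead a relative of the condition of Kenmochi (1975) for time-dependent convex gradient flows. Guo, Tao, and Chen (2025) bound the error of annealed Langevin sampling by the action of the annealing path, which is similar in spirit. Ma and Ying (2021) relate input gradients to first-layer gradients. Our SGD analysis builds on the Moreau envelope method of Davis and Drusvyatskiy (2019). Outside adversarial training, Abbe, Cornacchia, and Lotfi (2023) prove an advantage for curricula in learning parities.

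## 3 Preliminaries

### 3.1 Learning Framework

Let $P$ be a distribution of labeled examples $(x,y)$ with $x\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Perturbations are measured in $\|\cdot\|_p$, with dual norm $\|\cdot\|_q$. We set $\chi=\max\{1,d^{1/2-1/p}\}$, so that $\|w\|_q\le\chi\|w\|$.

The trainable parameters $\theta$ of a network $h_\theta$ range over a closed convex set $\Theta$. They always include the first layer $W\in\mathbb R^{m\times d}$, whose rows are $w_j$. The other weights may be trained or frozen.

**Definition 3.1. (Adversarial Loss).** For a continuous loss $\ell\ge0$,

$$L_r(\theta):=\mathbb E_{(x,y)\sim P}\ \max_{\|u\|_p\le r}\ell(\theta;x+u,y).$$

Thus $L_0$ is the clean loss. For labels $y=\pm1$, the *robust error* at radius $r$ is the probability that $yh_\theta(x+u)\le0$ for some $\|u\|_p\le r$.

### 3.2 Curriculum Adversarial Training

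Fix an initial radius $r_0$ and a target radius $\delta>r_0$. A *hardness scale* is a $C^1$ function $s$ on $[r_0,\delta]$ with $s(r_0)=0$ and $s'>0$. Put $S=s(\delta)$. The associated curriculum of duration $T$ raises the hardness at constant speed:

$$s(r_t)=St/T,\qquad 0\le t\le T.\tag{1}$$

As in Shi and Liu (2024), the attacker solves the inner maximization exactly. We consider two algorithms. Neither uses weight decay.

1) *Gradient flow.* Here $P$ is the empirical distribution of a finite sample and $\Theta$ is the whole space. The network and the loss are built from locally Lipschitz functions definable in one o-minimal structure. This covers ReLU, tanh, sigmoid, max-pooling, and the logistic and cross-entropy losses. A *curriculum flow* is any absolutely continuous curve with $\dot\theta_t\in-\partial L_{r_t}(\theta_t)$ for almost every $t$, where $\partial$ is the Clarke subdifferential.

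2) *Online SGD.* Here $P$ is the population. At step $t=0,\dots,T-1$, the learner draws a fresh example $(x_t,y_t)$, obtains a worst-case perturbation $u_t$ of radius $r_t$, and sets

$$\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\eta\nabla_\theta\ell(\theta_t;x_t+u_t,y_t)\big).\tag{2}$$

### 3.3 Transport

**Definition 3.2. (Transport).** Let $\theta^\circ$ be a fixed point, called the anchor, and let $U$ be a vector field with $\|U(\theta)\|\le\|\theta-\theta^\circ\|$. The pair $(U,s)$ *transports* $(\theta,r)$ with *defect* $\zeta\ge0$ if, for every $r'\in[r,\delta]$ and $\tau=e^{s(r')-s(r)}-1$, we have $\theta+\tau U(\theta)\in\Theta$ and

$$L_{r'}\big(\theta+\tau U(\theta)\big)\le(1+\tau)L_r(\theta)+\tau\zeta\|\theta-\theta^\circ\|.\tag{3}$$

The defect is zero unless stated otherwise. The field $U$ and the anchor are used only in the analysis.

## 4 Theoretical Analysis for Curriculum Adversarial Training

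The analysis has three parts. (i) We construct transports for two-layer and deep networks, and show that a transport controls the loss along a curriculum flow. (ii) We prove the corresponding bound on the expected loss of online SGD. (iii) We determine how many stages a curriculum needs. All proofs are in the Appendix.

### 4.1 Loss Bound along a Curriculum

In a two-layer network, each neuron can be tilted toward a separating direction by enough to cancel the attacker's additional budget.

**Proposition 4.1.** *Let $h_\theta(x)=c+\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle+b_j)$ and $\ell=\varphi(yh_\theta(x))$, with $\sigma$ nondecreasing, $\varphi\ge0$ nonincreasing and $W$ unconstrained. Suppose that $\|v\|=1$ and $y\langle v,x\rangle\ge\gamma\|v\|_q$ almost surely, where $\gamma>\delta$. Put*

$$r_0=0,\qquad \kappa=\frac{\chi}{\|v\|_q}\ge1,\qquad s(r)=\kappa\log\frac{\gamma}{\gamma-r}.$$

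*Let $U$ have $w_j$-component $\mathrm{sign}(a_j)\|w_j\|v$ and all other components zero. Then, for any anchor with zero first layer, $(U,s)$ transports every $(\theta,r)$.*

Here $\gamma$ is the $\ell_p$ margin of $v$. We have $\kappa=1$ when $p=2$, and also when $p=\infty$ and $v\in\{\pm d^{-1/2}\}^d$.

A deep network is not monotone in its first-layer neurons, so it needs a different transport. We amplify the part of $W$ that sees the data.

**Proposition 4.2.** *Let $h_\theta(x)=\psi_\omega(Wx)$ with $\theta=(W,\omega)$ unconstrained, and let $\ell=\varphi(h_\theta(x),y)$. Suppose that $\psi_\omega(cz)=c\psi_\omega(z)$ and $\varphi(ch,y)\le c\varphi(h,y)$ for all $c\ge1$. Let $\Pi$ be the orthogonal projection onto the span of the inputs. Let the anchor $(W^\circ,\omega^\circ)$ satisfy*

$$W^\circ\Pi=0,\qquad \nu:=\min_{\|z\|=1}\|W^{\circ\top}z\|_q/\chi>0.$$

*For $r_0>0$, put*

$$U(\theta)=(W\Pi,0),\qquad s(r)=\log\frac{r(2\delta-r_0)}{r_0(2\delta-r)}.$$

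*Then $(U,s)$ transports every $(\theta,r)$ with $\|\theta-\theta^\circ\|<\nu r/(4\delta)$.*

The network $\psi_\omega$ may be any bias-free ReLU network, with convolutions, pooling and residual connections. The condition on $\varphi$ holds for the logistic and multiclass cross-entropy losses, because $\sum_i\alpha_i^c\le(\sum_i\alpha_i)^c$ for $\alpha_i\ge0$. The labels are arbitrary, and the attacker may perturb in every direction.

Our main theorem says that gradient flow keeps up with a transport.

**Theorem 4.3. (Loss Bound along a Curriculum).** *Let $U$ be continuous or be the field of Proposition 4.1. Suppose that $(U,s)$ transports every point of a relatively open set $\Omega\subset\Theta\times[r_0,\delta]$. If a curriculum flow satisfies $(\theta_{t'},r_{t'})\in\Omega$ for all $t'<t$, then*

$$L_{r_t}(\theta_t)+\frac{S}{2T}\|\theta_t-\theta^\circ\|^2\le e^{2s(r_t)}\Big(L_{r_0}(\theta_0)+\frac{S}{2T}\|\theta_0-\theta^\circ\|^2\Big).\tag{4}$$

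Combining it with the two propositions gives two reductions of robust fitting to clean fitting.

**Corollary 4.4. (Two-Layer Networks).** *In the setting of Proposition 4.1, for every width and every starting point, every curriculum flow satisfies*

$$L_\delta(\theta_T)\le\Big(\frac{\gamma}{\gamma-\delta}\Big)^{2\kappa}\Big(L_0(\theta_0)+\frac{S\|W_0\|^2}{2T}\Big).\tag{5}$$

**Corollary 4.5. (Deep Networks).** *In the setting of Proposition 4.2, start from $\theta_0=(W_0,\omega_0)$ and take the anchor $(W_0(I-\Pi),\omega_0)$. Let $\varepsilon>0$ and suppose that*

$$\frac{\delta}{r_0}\le\frac{\nu}{12\|W_0\Pi\|},\qquad L_{r_0}(\theta_0)\le\frac{\varepsilon}{8}\Big(\frac{r_0}{\delta}\Big)^2.\tag{6}$$

*Then every curriculum flow of duration $T=\frac{\nu^2}{36\varepsilon}\log(2\delta/r_0-1)$ satisfies $L_\delta(\theta_T)\le\varepsilon$.*

A clean fit supplies the starting radius. For the logistic loss, $L_{r_0}(\theta_0)\le eL_0(\theta_0)$ if $h_{\theta_0}$ is $(1/r_0)$-Lipschitz in $\|\cdot\|_p$. Moreover, clean gradient training never changes $W(I-\Pi)$. Suppose that $p=2$, the initial entries of $W$ are independent $N(0,1/d)$, and $m,\mathrm{rank}\,\Pi\le d/16$. Then $\nu\ge1/2$ with probability $1-e^{-\Omega(d)}$ (Davidson and Szarek 2001).

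**Example 4.6.** Fix a binary dataset $\bar x_i\in\mathbb R^k$ and a bias-free ReLU network $(\bar W,\omega_0)$, of any depth, that fits it with margins at least one. Embed the data as $x_i=\sqrt d\,Q\bar x_i$, where $Q$ is a $d\times k$ isometry, and let $d$ grow. With $W^\circ$ the Gaussian matrix above restricted to the complement of the range of $Q$, take

$$W_0=W^\circ+\frac{4\log d}{\sqrt d}\bar WQ^\top.$$

Assume that the $\bar x_i$ span $\mathbb R^k$. With high probability, this network is $O(1)$-Lipschitz, and its margins are at least $4\log d$. Hence the logistic loss satisfies $L_{r_0}\le d^{-2}$ for some $r_0=\Theta(\log d)$. The network is not robust, since a perturbation of $\ell_2$ norm $O(\log d)$ cancels $W_0x_i$. However, (6) holds with $\delta=\Theta(\sqrt d)$ for every $\varepsilon\ge1/d$. The curriculum thus reaches a radius of the same order as $\|x_i\|$ in time $O(\varepsilon^{-1}\log d)$.

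**Remark 4.7.** These landscapes satisfy no global PL inequality. Take one unit $h(x)=\max\{\langle w,x\rangle,0\}$ with the logistic loss and one positive example, where $\|x\|=\sqrt d$, $\|w\|=1$ and $\langle w,x\rangle=\log d$. For $\delta=\sqrt d/2$ and large $d$, the loss $L_\delta$ equals $\log2$ near $w$, so conventional training never moves. From the same point, (5) gives a final loss of at most $4/d+2/T$.

### 4.2 An Online Bound on the Expected Loss

We now turn to finite step sizes and to the population loss. We also allow a defect, which removes the need for separable data.

**Theorem 4.8. (Generalization Bound for the Last Iterate).** *Suppose that, for almost every $(x,y)$ and all $\|u\|_p\le\delta$, the gradient $\nabla_\theta\ell(\theta;x+u,y)$ is bounded by $G$ and $\beta$-Lipschitz on $\Theta$. Suppose that $(U,s)$ transports every $(\theta,r)$ with defect $\zeta$. If $T\ge16(1+S)^2$ and $0<\eta\le1/(4(1+S)\beta\sqrt T)$, then online SGD with schedule (1) satisfies*

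$$\mathbb E\,L_\delta(\theta_T)\le e^{2S+5}\Big(L_{r_0}(\theta_0)+\frac{S\|\theta_0-\theta^\circ\|^2}{\eta T}+2\eta G^2\sqrt T+(1+S)\eta T\zeta^2\Big).\tag{7}$$

**Corollary 4.9.** *Consider the networks of Proposition 4.1 on $\Theta=\{\|a\|\le\bar a\}$. Suppose that $\sigma,\sigma',\sigma'',\varphi',\varphi''$ are bounded, and let $P$ be any distribution with bounded inputs. For every unit vector $v$ and every $\gamma>\delta$, Theorem 4.8 applies with the scale $s$ of Proposition 4.1, with $\|\theta_0-\theta^\circ\|=\|W_0\|$, and with*

$$\zeta=\bar a\,\|\sigma'\|_\infty\|\varphi'\|_\infty\ \mathbb E\big(\gamma\|v\|_q-y\langle v,x\rangle\big)_+.$$

If the data have margin $\gamma$, then $\zeta=0$. A step size $\eta\propto T^{-3/4}$ then gives an expected adversarial loss of at most $e^{2S+5}L_0(\theta_0)+O(T^{-1/4})$. In general, choosing $\eta T=\|W_0\|/\zeta$ and taking $T$ large leaves an additional term proportional to the hinge loss of $v$.

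**Comparison with Previous Work.** The bounds of Shi and Liu (2024) contain the intermediate training losses, which they do not control. They also contain the drift term $\frac1T\sum_t t\Delta_{t-1,t}$, where $\Delta_{t-1,t}$ is the Wasserstein distance between consecutive adversarial distributions. Under their approximation that each such distribution is at distance $r_t$ from the data, this term is at least about $\delta/2$ for a linear ramp, however slow. Our bounds involve only the starting point. When the defect is zero, their additive terms vanish as the curriculum slows down.

Mianjy and Arora (2023) need no initial fit and also analyze the inner attack. However, their activation has slope bounded away from zero, which excludes the plateaus that make a curriculum necessary. The near-initialization analyses require large width. To our knowledge, Corollary 4.5 is the first guarantee that adversarial training reaches small robust loss for ReLU networks of arbitrary depth with no lower bound on the width.

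### 4.3 Analysis of the Number of Stages

One might hope that clean pretraining, or a few intermediate radii, would do as well as a gradual curriculum. We show that this is false in a bounded-noise version of the two-cluster model of Schmidt et al. (2018).

Let $p=2$, $\|\mu\|=\sqrt d$ and $\delta=\sqrt d/4$. The label $y$ is a uniform sign and $x=y(\mu+\xi)$, with $\xi$ independent and uniform on $[-0.1,0.1]^d$. The linear margin is at least $0.9\sqrt d$. The network is $h(x)=\sum_{j=1}^m a_j\tanh\langle w_j,x\rangle$, with frozen weights $a_j=\pm a$ and the standard initialization $w_j\sim N(0,I/d)$. The loss $\varphi$ is differentiable and strictly decreasing.

By symmetry we may take $y=1$ and $a_j=a>0$. Online SGD then reads

$$u_t\in\arg\min_{\|u\|\le r_t}\sum_j\tanh\langle w_j,\mu+\xi_t+u\rangle,\qquad w_j\leftarrow w_j+\eta_t\big(1-\tanh^2\langle w_j,x_t'\rangle\big)x_t',\tag{8}$$

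where $x_t'=\mu+\xi_t+u_t$, and $\eta_t$ is the learning rate times $a|\varphi'|$. A *$K$-stage schedule* is a sequence $r_t\in[0,\delta]$ that changes value at most $K-1$ times. It need not be monotone. Both $r_t$ and $\eta_t$ may depend on everything observed so far.

**Theorem 4.10. (Gradualness Is Necessary and Sufficient).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$.*

*(i) Let $T\ge d$ and $0\le\eta_t\le\bar\eta$. Consider any $K$-stage schedule with*

$$K\le\frac{c\sqrt d}{m^{3/2}(\log T+\bar\eta d)}.\tag{9}$$

*With probability at least $1-1/d$, each of $W_0,\dots,W_T$ has robust error $1$ at radius $\delta$.*

*(ii) Let $m\le d$, $d^{-2}\le\eta_t\le d^{-1}$ and $\log d\le H\le\sqrt d/200$. Use $\lceil3\delta/H\rceil+1$ equally spaced radii from $0$ to $\delta$, each for $\lceil e^{12H}\rceil$ steps. This takes at most $e^{14H}$ steps. With probability at least $1-1/d$, the final robust error at radius $\delta$ is at most $1/d$.*

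The step size condition in (ii) holds, for instance, for the logistic loss with $a=1/m$ and learning rate $m/d$.

**Remark 4.11.** Fix $m$, use the step sizes in (ii), and let $d^{14}\le T\le e^{\sqrt d/15}$. The two parts show that the least number of stages that yields a robust network within $T$ steps is

$$\Theta\big(\sqrt d/\log T\big).$$

Conventional adversarial training has $K=1$, and clean pretraining followed by adversarial training has $K=2$. Both need $\exp(\Omega(\sqrt d))$ steps. The reason is that the network learns only while the radius is close to a value at which the attacker can just flip one more neuron. Training pushes that value away and then stalls, so each stage makes little progress.

## 5 Conclusion

We have shown that a slow curriculum converts a clean fit into a robust fit whenever growth of the radius can be offset by a proportional change of the weights. Two-layer and deep networks have this property in natural settings, and polynomially many stages can be necessary.

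All our results assume exact attacks. The ReLU results concern gradient flow on the training sample, while the SGD result requires smoothness. The deep result needs a first layer no wider than the codimension of the data, with small weights on the span of the data. The lower bound is proved for tanh networks with a frozen output layer. Constructing transports for wide deep networks on full-dimensional data remains open.

## Appendix A: Proofs for Section 4.1

### Proof of Proposition 4.1

We have $\|U(\theta)\|\le\|W\|\le\|\theta-\theta^\circ\|$. Let $r<r'$ and $\theta'=\theta+\tau U(\theta)$. Bernoulli's inequality gives $\tau\ge\kappa(r'-r)/(\gamma-r')$, that is,

$$\chi(r'-r)\le\tau(\gamma-r')\|v\|_q.$$

Given $\|u'\|_p\le r'$, put $u=(r/r')u'$. Let $z_j$ be the input of neuron $j$ under $(\theta,x+u)$, and $z_j'$ its input under $(\theta',x+u')$. For every $(x,y)$ and every $j$ with $a_j\neq0$,

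$$
\begin{aligned}
y\,\mathrm{sign}(a_j)(z_j'-z_j)&\ge\tau\|w_j\|\big(y\langle v,x\rangle-r'\|v\|_q\big)-\chi\|w_j\|(r'-r)\\
&\ge\tau\|w_j\|\big(y\langle v,x\rangle-\gamma\|v\|_q\big).
\end{aligned}\tag{10}
$$

The right side is nonnegative almost surely. As $\sigma$ is nondecreasing, $yh_{\theta'}(x+u')\ge yh_\theta(x+u)$. Apply $\varphi$, maximize over $u'$ and take expectations. This gives $L_{r'}(\theta')\le L_r(\theta)$. ∎

### Proof of Proposition 4.2

Put $D=\|\theta-\theta^\circ\|$ and $\alpha=r/(2\delta)\le1/2$. Since $W\Pi=(W-W^\circ)\Pi$, we have $\|U(\theta)\|\le D$. By assumption $D<\alpha\nu/2$, so $D\le\alpha(\nu-D)$. For every $z$,

$$\|(W\Pi)^\top z\|_q\le\chi D\|z\|\le\alpha\chi(\nu-D)\|z\|\le\alpha\|W^\top z\|_q.$$

Let $B$ be the unit $\ell_p$ ball. The outer expressions are the support functions of the compact convex sets $W\Pi B$ and $\alpha WB$. Hence $W\Pi B\subset\alpha WB$.

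Given $\|u'\|_p\le r'$, choose $u''$ with $\|u''\|_p\le\alpha r'$ and $Wu''=W\Pi u'$. Since $\Pi x=x$,

$$(W+\tau W\Pi)(x+u')=(1+\tau)W(x+u),\qquad u=\frac{u'+\tau u''}{1+\tau}.$$

The definition of $s$ gives

$$1+\tau=\frac{r'(2\delta-r)}{r(2\delta-r')},\qquad 1+\tau\alpha=\frac{2\delta-r}{2\delta-r'}.$$

Thus $\|u\|_p\le r'(1+\tau\alpha)/(1+\tau)=r$. The assumptions on $\psi_\omega$ and $\varphi$ now give

$$\ell(\theta+\tau U(\theta);x+u',y)\le(1+\tau)\ell(\theta;x+u,y),$$

and (3) follows. ∎

### Proof of Theorem 4.3

The function $L(\theta,r)=\mathbb E\max_{\|u\|_p\le1}\ell(\theta;x+ru,y)$ is locally Lipschitz and definable in $(\theta,r)$. We use three standard facts about its joint subdifferential $\partial L$.

(a) The set $\partial L(\theta,r)$ is the convex hull of the limits of gradients at points of differentiability converging to $(\theta,r)$ (Clarke 1983, Theorem 2.5.1).

(b) Every $g\in\partial L_r(\theta)$ extends to a pair $(g,\pi)\in\partial L(\theta,r)$ (Clarke 1983, Proposition 2.3.16).

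(c) Along an absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}L=\langle g,\dot\theta\rangle+\pi\dot r$ for all $(g,\pi)\in\partial L$ (Davis et al. 2020, Theorem 5.8).

We claim that, for $(\theta,r)\in\Omega$ with $r_0<r<\delta$ and all $(g,\pi)\in\partial L(\theta,r)$,

$$\pi\le s'(r)\big(L(\theta,r)-\langle g,U(\theta)\rangle\big).\tag{11}$$

For the gradient at a point of differentiability, this follows by taking the right derivative of (3) at $r'=r$. If $U$ is continuous, the inequality passes to limits of gradients.

For the field of Proposition 4.1, the $w_j$-component is locally bounded and can be discontinuous only where $a_j=0$. Near such a point $\nabla_{w_j}L=O(|a_j|)$. Its contribution to $\langle g,U\rangle$ therefore tends to zero, which is its value at the limit. So (11) passes to limits in this case too. As (11) is affine in $(g,\pi)$, fact (a) proves the claim.

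Put $\lambda=S/T$, $D_t=\|\theta_t-\theta^\circ\|$ and $F_t=L(\theta_t,r_t)+\lambda D_t^2/2$. By (1), $s'(r_t)\dot r_t=\lambda$. Take $g=-\dot\theta_t$ and apply (b), (c) and (11). For almost every time before the curve leaves $\Omega$,

$$\dot F\le-\|g\|^2+\lambda L+2\lambda D\|g\|\le\lambda L+\lambda^2D^2\le2\lambda F.$$

Grönwall's inequality and $\lambda t=s(r_t)$ give (4). ∎

### Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, let the anchor be $\theta_0$ with its first layer set to zero, and let $\Omega$ be the whole space.

For Corollary 4.5, let $\Omega=\{(\theta,r):\|\theta-\theta^\circ\|<\nu r/(4\delta)\}$. By (6), $D_0=\|W_0\Pi\|\le\nu r_0/(12\delta)$, so the flow starts in $\Omega$. We have $S=\log(2\delta/r_0-1)$ and hence $\lambda=36\varepsilon/\nu^2$. Consequently $F_0\le\varepsilon r_0^2/(4\delta^2)$.

Since $e^{s(r)}\le2r/r_0$, Theorem 4.3 gives, up to and including any first exit time from $\Omega$,

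$$F_t\le\frac{\varepsilon r_t^2}{\delta^2},\qquad D_t^2\le\frac{2F_t}{\lambda}\le\frac{\nu^2r_t^2}{18\delta^2}<\Big(\frac{\nu r_t}{4\delta}\Big)^2.$$

The flow therefore never leaves $\Omega$, and $L_\delta(\theta_T)\le F_T\le\varepsilon$. ∎

## Appendix B: Proofs for Section 4.2

### Proof of Theorem 4.8

Translate so that $\theta^\circ=0$. Put

$$\tau=e^{S/T}-1,\qquad\lambda=\frac\tau\eta,\qquad\rho=\frac1{\eta\sqrt T},\qquad\alpha=\frac1{4(1+S)}.$$

The hypotheses give $\beta/\rho\le\alpha$, $\rho\eta\le\alpha$, $\tau\le\alpha$ and $\tau T\le\min\{2S,\,S+1/16\}$. Define

$$\Phi_t=\min_{\vartheta\in\Theta}\Big\{L_{r_t}(\vartheta)+\frac\lambda2\|\vartheta\|^2+\frac\rho2\|\theta_t-\vartheta\|^2\Big\}.$$

The function $L_r+\frac\beta2\|\cdot\|^2$ is convex on $\Theta$, so the minimand is $(\rho+\lambda-\beta)$-strongly convex.

Condition on $\theta_t$. Let $\vartheta$ be the minimizer, and write

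$$L=L_{r_t},\qquad z=\theta_t-\vartheta,\qquad N=\|\vartheta\|,\qquad g=\rho z-\lambda\vartheta.$$

Comparing the minimand at $\theta_t$ and $\vartheta$ by strong convexity gives

$$L(\theta_t)-L(\vartheta)\ge\langle g,z\rangle-\tfrac\beta2\|z\|^2.$$

Let $\bar g$ be the conditional mean of the stochastic gradient in (2). The attack $u_t$ is optimal at $\theta_t$ and feasible at $\vartheta$, so smoothness gives

$$L(\vartheta)\ge L(\theta_t)-\langle\bar g,z\rangle-\tfrac\beta2\|z\|^2.$$

Adding the two inequalities yields

$$\langle\bar g,z\rangle\ge\langle g,z\rangle-\beta\|z\|^2.\tag{12}$$

We bound $\Phi_{t+1}$ using the candidate $\vartheta+V\in\Theta$, where $V=\tau U(\vartheta)$ and $\|V\|\le\tau N$. As projection is nonexpansive,

$$\mathbb E\|\theta_{t+1}-\vartheta-V\|^2\le\|z\|^2-2\eta\langle\bar g,z\rangle-2\langle V,z\rangle+2\eta^2G^2+2\|V\|^2.$$

Apply (3) and (12), and substitute $\rho z=g+\lambda\vartheta$. We obtain

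$$
\begin{aligned}
\mathbb E\Phi_{t+1}-\Phi_t\le{}&\tau L(\vartheta)+\tau\zeta N-\eta\|g\|^2-\langle g,V+\tau\vartheta\rangle\\
&+\eta\frac\beta\rho\|g+\lambda\vartheta\|^2+\Big(\rho+\frac\lambda2\Big)\|V\|^2+\rho\eta^2G^2.
\end{aligned}
$$

Using $\eta\lambda=\tau$ and $\alpha\le1/4$, we have

$$
\begin{aligned}
\tau\zeta N&\le\alpha\tau\lambda N^2+(1+S)\eta\zeta^2,\\
\eta\tfrac\beta\rho\|g+\lambda\vartheta\|^2&\le2\alpha\eta\|g\|^2+2\alpha\tau\lambda N^2,\\
(\rho+\tfrac\lambda2)\|V\|^2&\le2\alpha\tau\lambda N^2,\\
-(1-2\alpha)\eta\|g\|^2+2\tau N\|g\|&\le(1+4\alpha)\tau\lambda N^2.
\end{aligned}
$$

Since $L(\vartheta)+\lambda N^2\le2\Phi_t$, it follows that

$$\mathbb E\Phi_{t+1}\le\big(1+2\tau(1+9\alpha)\big)\Phi_t+\rho\eta^2G^2+(1+S)\eta\zeta^2.$$

Now $2\tau T(1+9\alpha)\le2S+5$. Iterating gives

$$\mathbb E\Phi_T\le e^{2S+5}\big(\Phi_0+\eta G^2\sqrt T+(1+S)\eta T\zeta^2\big).$$

The candidate $\vartheta=\theta_0$ shows that $\Phi_0\le L_{r_0}(\theta_0)+S\|\theta_0\|^2/(\eta T)$. Finally, $L_\delta$ is $G$-Lipschitz, so $L_\delta(\theta_T)\le\Phi_T+G^2/(2\rho)$. This proves (7). ∎

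### Proof of Corollary 4.9

The boundedness assumptions give finite $G$ and $\beta$. The field $U$ changes only $W$, so it preserves $\Theta$. Inequality (10) holds for every example. Hence the transport decreases $yh$ by at most

$$\|\sigma'\|_\infty\,\tau\sum_j|a_j|\|w_j\|\,\big(\gamma\|v\|_q-y\langle v,x\rangle\big)_+.$$

Since $\sum_j|a_j|\|w_j\|\le\bar a\|W\|$, applying $\varphi$ and taking expectations gives (3) with the stated defect. Take the anchor as in Corollary 4.4. ∎

## Appendix C: Proof of Theorem 4.10

At a given step, write $z_j=\langle w_j,x_t'\rangle$ and $g_j=1-\tanh^2z_j$. Call $\Delta_j=\eta_td\,g_j$ the *advance* of neuron $j$. Let $B_r$ be the Euclidean ball of radius $r$ around $\mu$.

Since $\|x_t'-\mu\|\le0.35\sqrt d$, we have $\|x_t'\|\le1.4\sqrt d$ and $\langle x_t',v\rangle\ge d/4$ for all $v\in B_\delta$. This gives the following monotonicity property.

**(M)** A step moves $w_j$ by at most $1.4\Delta_j/\sqrt d$, and raises $\langle w_j,v\rangle$ by at least $\Delta_j/4$ for every $v\in B_\delta$.

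We use $g_j\le4e^{-2|z_j|}$, and $e^{-2z}\le1-\tanh z\le2e^{-2z}$ for $z\ge0$. As $\xi_t$ is independent of the current weights, Hoeffding's inequality gives

$$\Pr\big(|\langle w_j,\xi_t\rangle|>k\|w_j\|\big)\le2e^{-50k^2}.\tag{13}$$

### Proof of part (i)

Put $Z=\log T+\bar\eta d$. Every advance is at most $Z$. Condition (9) implies $m\le d^{1/3}$ and $\sqrt mZ\le c\sqrt d$. By Gaussian tail bounds, the singular value bounds of Davidson and Szarek (2001), and (13), the following hold together with probability at least $1-1/d$:

- the singular values of $W_0$ lie in $[0.99,1.01]$;
- $|\langle w_j(0),\mu\rangle|\le Z$ for all $j$;
- $|\langle w_j(t),\xi_t\rangle|\le Z\|w_j(t)\|/3$ for all $j$ and all $t<T$.

We work on this event. Suppose that there is a first time $t^*\le T$ with $\|W_{t^*}-W_0\|>0.01$. At every earlier step, the singular values of $W$ lie in $[0.98,1.02]$, and $|\langle w_j,\xi_t\rangle|\le Z$. We bound the total advance in those steps. Put $R=500mZ$.

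**Step 1: saturated neurons.** If $|z_j|>Z$, then $\Delta_j\le4\bar\eta d\,e^{-2Z}\le T^{-2}$. Such steps contribute at most $1$ to the total advance of each neuron.

**Step 2: small radii.** Suppose that $r_t\le R$ and $|z_j|\le Z$. Then $\langle w_j,\mu\rangle\le2Z+2R$. This inner product starts at or above $-Z$ and increases according to (M). All such steps together therefore advance neuron $j$ by at most $4(3Z+2R)+Z=O(mZ)$.

**Step 3: large radii.** Fix a stage with radius $r>R$, and define

$$N_t=\max_{v\in B_r}\#\{j:\langle w_j(t),v\rangle\le-3Z\}.$$

By (M), $N_t$ is nonincreasing. The stage thus splits into at most $m+1$ blocks on which $N_t$ is constant. Fix a block, with first time $t_0$ and value $N$. Call a step *active* if $\min_j|z_j|\le Z$. Let $A\in\mathbb R^m$ be the sum of the vectors $\Delta$ over the previous active steps of this block.

*Claim 1. At an active step, the set $J=\{j:z_j\le2Z\}$ has more than $N$ elements.*

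Let $v$ attain $N_t$. The attack $v-\mu$ is feasible and gives $N$ neurons an input of at most $-2Z$. By optimality of $u_t$,

$$\sum_j(1+\tanh z_j)\le2(m-N)+2Ne^{-4Z}.$$

If $|J|\le N$, then at least $m-N$ neurons have $z_j>2Z$, and another has $|z_j|\le Z$. The sum is then at least $(m-N)(2-2e^{-4Z})+e^{-2Z}$. This forces $e^{2Z}\le2m$, which is false.

*Claim 2. At an active step with $\|A\|\le57\sqrt mZ$, we have $\langle g,A\rangle\le28Z\|g\|_1$.*

Suppose not, and put $b=A/4-6Z\mathbf 1$. Then $\langle g,b\rangle>Z\|g\|$ and $\|b\|\le21\sqrt mZ$.

The gradient of the attacker's objective at $u_t$ is $W^\top g$. It is nonzero, because $W$ has full row rank and $g$ has positive entries. First-order optimality therefore gives $u_t=-rW^\top g/\|W^\top g\|$.

Let $W^+=W^\top(WW^\top)^{-1}$ and $v=\mu+u_t+W^+b$. Then

$$\|v-\mu\|^2=r^2-\frac{2r\langle g,b\rangle}{\|W^\top g\|}+\|W^+b\|^2\le r^2-rZ+500mZ^2\le r^2.$$

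So $v\in B_r$. For each $j\in J$, property (M) gives

$$\langle w_j(t_0),v\rangle\le\langle w_j(t),v\rangle-\frac{A_j}4=z_j-\langle w_j(t),\xi_t\rangle-6Z\le-3Z.$$

Hence $N=N_{t_0}\ge|J|$, contradicting Claim 1.

We now show by induction over active steps that $\|A\|^2\le57Z\|A\|_1$. This inequality implies $\|A\|\le57\sqrt mZ$, so Claim 2 applies at the next active step. Since $\Delta$ is a nonnegative multiple of $g$,

$$\|A+\Delta\|^2-\|A\|^2=2\langle\Delta,A\rangle+\|\Delta\|^2\le57Z\|\Delta\|_1.$$

This completes the induction. The active steps of one block thus contribute an advance vector of norm at most $57\sqrt mZ$.

**Step 4: conclusion.** There are at most $K(m+1)$ blocks. By Steps 1–3, the total advance vector before $t^*$ has norm $O(Km^{3/2}Z)$. By (M) and (9),

$$\|W_{t^*}-W_0\|=O\big(Km^{3/2}Z/\sqrt d\big)\le0.01$$

for small enough $c$. This contradicts the choice of $t^*$, so $\|W_t-W_0\|\le0.01$ for all $t\le T$.

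For any such iterate $W$ and any $x=\mu+\xi$ in the support,

$$\|Wx\|\le\sqrt mZ+0.01\sqrt d+0.102\sqrt d\le0.13\sqrt d.$$

The perturbation $-W^+(Wx+\mathbf 1)$ has norm less than $\delta$ and gives every neuron the input $-1$. The robust error is therefore $1$. ∎

### Proof of part (ii)

There are at most $d\le e^H$ stages, and hence at most $2e^{13H}\le e^{14H}$ steps. By Gaussian tail bounds and (13), with probability at least $1-1/d$ we have, for all $j$ and $t$,

$$\|w_j(0)\|\le1.01,\qquad|\langle w_j(0),\mu\rangle|\le H,\qquad|\langle w_j(t),\xi_t\rangle|\le H\|w_j(t)\|/3.$$

We work on this event. Let $A_j$ now denote the total advance of neuron $j$ so far, and put

$$M_j(r)=\min_{v\in B_r}\langle w_j,v\rangle=\langle w_j,\mu\rangle-r\|w_j\|.$$

**Step 1: the weights stay bounded.** We show by induction that $\|w_j\|\le3$. By (M), $M_j(\delta)\ge-H-1.01\delta+A_j/4$. While $\|w_j\|\le3$, we also have $z_j\ge M_j(\delta)-H$. Thus $z_j\ge8H$ once $A_j\ge1.01\sqrt d+40H$, and all later advances sum to at most $2e^{13H}\cdot4e^{-16H}\le1$. Each advance is at most $1$, so

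$$A_j\le1.01\sqrt d+40H+2\le1.3\sqrt d.$$

By (M), $\|w_j\|\le1.01+1.4\cdot1.3<3$, which closes the induction.

**Step 2: each stage restores the margin.** Suppose that a stage of radius $r$ starts with $M_j(r)\ge-H$ for all $j$. This holds for the first stage, where $r=0$. By (M), each $M_j(r)$ is nondecreasing, so $z_j\ge-2H$ for all $j$ throughout the stage.

Consider a step at which $M_j(r)<H$ for some $j$. The attacker can bring the input of neuron $j$ below $2H$. By optimality, $\sum_k(1-\tanh z_k)\ge e^{-4H}$. Hence some $k$ satisfies

$$g_k=(1-\tanh z_k)(1+\tanh z_k)\ge e^{-8H}/m,\qquad \Delta_k\ge e^{-8H}/(md).$$

The advances of all neurons sum to at most $1.3m\sqrt d$. There are therefore at most $1.3m^2d^{3/2}e^{8H}<e^{12H}$ such steps, and the stage ends with $M_j(r)\ge H$ for all $j$.

The next radius is larger by at most $H/3$, and $\|w_j\|\le3$. The next stage thus starts with all $M_j\ge0$, and the argument repeats.

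**Step 3: test error.** At the end, $M_j(\delta)\ge H$ for all $j$. A test example is robustly classified unless $\langle w_j,\xi\rangle\le-H$ for some $j$. By Hoeffding's inequality, this has probability at most $me^{-50H^2/9}\le1/d$. ∎
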